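# Sharp Hölder Exponents for the Inertial Subgradient Extragradient Method in $L_p$, and a Problem That Defeats Every Choice of Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial subgradient extragradient method of Maluleka, Ugwunnadi and Aphane seeks a common solution of a pseudomonotone variational inequality and a quasi-Bregman nonexpansive fixed point problem. Its convergence theorem assumes Hölder exponent $p-1$, which for $p>2$ admits only constant operators. We determine which exponents $\nu\in(0,1]$ the method can handle in $L_p$, $p>2$, for weakly sequentially continuous operators and demiclosed mappings. If $\nu\ge p/2-1$, endpoint included, a backtracking rule gives strong convergence. If $\nu<p/2-1$ and the space is infinite-dimensional, a single problem with a monotone operator keeps the iterates started at $0$ away from the solution for *every* sequence of positive step sizes. This problem depends on the other parameters only through bounds on them. The original step size rule guarantees a weak cluster point solving the variational inequality exactly when $\nu>p-2$. For Lipschitz operators, the two ranges are $p\le4$ and $p<3$.

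## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The variational inequality problem is to

$$\text{find } x\in C \text{ such that } \langle Ax,z-x\rangle\ge0\quad\forall z\in C. \tag{1}$$

Its solution set is $VI(C,A)$. Given also $T:E\to E$ with fixed point set $F(T)$, we look for a point of $\Gamma=VI(C,A)\cap F(T)$.

Korpelevich's extragradient method [2] solves (1) with two projections onto $C$ per step. Censor, Gibali and Reich [3] replaced the second by a projection onto a half-space. Non-Euclidean versions usually rest on a quadratic lower bound for the distance, supplied by a strongly convex kernel [4,5] or a 2-uniformly convex norm [6]. This bound fails in $L_p$ for $p>2$.

Maluleka, Ugwunnadi and Aphane [1] proposed the following scheme for $p$-uniformly convex, uniformly smooth spaces. Here $q=p/(p-1)$, $J$ is the duality mapping with exponent $p$, and $\Pi$ is the Bregman projection. We omit their stopping test and restore a missing $J$ in their half-space.

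> **Algorithm 1.** Choose $x_0,x_1\in E$. For $n\ge1$, choose $\theta_n\ge0$ with $\theta_n\|Jx_n-Jx_{n-1}\|\le\mu_n$ and a step size $\lambda_n>0$. Compute
> $$\begin{aligned}
> Jy_n&=(1-\alpha_n)\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big),\\
> w_n&=\Pi_CJ^{-1}(Jy_n-\lambda_nAy_n),\\
> Q_n&=\{x:\langle Jy_n-\lambda_nAy_n-Jw_n,\,x-w_n\rangle\le0\},\\
> v_n&=\Pi_{Q_n}J^{-1}(Jy_n-\lambda_nAw_n),\\
> Jx_{n+1}&=(1-\delta_n)Jv_n+\delta_nJTv_n .
> \end{aligned}$$

Their step size rule, with $0<\mu<\kappa_p$ and $\kappa_p$ as in (4) below, is

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu(\|y_n-w_n\|^p+\|v_n-w_n\|^p)}{q\langle Ay_n-Aw_n,v_n-w_n\rangle}\Big\} \tag{2}$$

if the denominator is positive, and $\lambda_{n+1}=\lambda_n$ otherwise.

Theorem 1 of [1] assumes $\|Ax-Ay\|\le L\|x-y\|^{p-1}$. Cutting a segment into $k$ equal parts improves $L$ to $Lk^{2-p}$, so for $p>2$ the operator is constant. It is therefore natural to ask how far the exponent $p-1$ can be lowered, either with rule (2) or with any other step sizes.

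We answer both questions in $L_p$. The critical exponent for the scheme is $p/2-1$, and it is attained (Theorem 1). Below it, in infinite dimensions, even steps chosen with full knowledge of the problem can fail (Theorem 2). Rule (2) breaks down earlier, at $p-2$ (Theorem 3).

## 2. Preliminaries

From now on $E$ is a real $L_p$ space with $2<p<\infty$. Write $[s]^\gamma=|s|^\gamma\operatorname{sgn}s$, so that $Jx=[x]^{p-1}$ and $J^{-1}f=[f]^{q-1}$. The notation $X\lesssim Y$ means $X\le cY$ for a constant $c$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

The Bregman distance is
$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p .$$
The function $V(x,f)=\Delta(x,J^{-1}f)$ is convex in $f$, with gradient $J^{-1}f-x$. For some $\kappa_p>0$,

$$\Delta(x,y)=\Delta(x,z)+\Delta(z,y)+\langle Jz-Jy,x-z\rangle, \tag{3}$$

$$\kappa_p\|x-y\|^p\le\Delta(x,y)\le\Delta(x,y)+\Delta(y,x)=\langle Jx-Jy,x-y\rangle. \tag{4}$$

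With $d=x-y$, Taylor's formula gives

$$\Delta(x,y)\asymp\int d^2(|y|+|d|)^{p-2},\qquad |Jx-Jy|\asymp|d|(|y|+|d|)^{p-2}\ \text{ pointwise}. \tag{5}$$

By Hölder's inequality, $J$ is Lipschitz on bounded sets, and for every measurable set $S$,

$$\|(Jx-Jy)1_S\|^2\lesssim\|(|y|+|d|)1_S\|^{p-2}\,\Delta(x,y). \tag{6}$$

The Bregman projection $\Pi_Cx$ is the point $w\in C$ with $\langle Jx-Jw,z-w\rangle\le0$ for all $z\in C$. It satisfies $\Delta(z,w)\le\Delta(z,x)$ for $z\in C$. We put
$$w(y,\lambda)=\Pi_CJ^{-1}(Jy-\lambda Ay),\qquad r(y,\lambda)=\|Jy-Jw(y,\lambda)\|/\lambda .$$

**Definition 1.** The mapping $T$ is *quasi-Bregman nonexpansive* if $F(T)\neq\emptyset$ and $\Delta(z,Tx)\le\Delta(z,x)$ for all $z\in F(T)$ and $x\in E$. It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. The operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

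**Lemma 1** ([7]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Suppose $\limsup b_{n_k}\le0$ for every subsequence with $\liminf(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

**Lemma 2** (see [8]). *An ultrapower of an $L_p$ space, $1<p<\infty$, is isometric to an $L_p$ space, and its dual is the ultrapower of the dual.*

Since $J$ is determined by norms and the pairing, it acts termwise on an ultrapower.

## 3. Main Results

**Assumption 1.** Fix $\nu\in(0,1]$.

- **(C1)** $A:E\to E^*$ is pseudomonotone and weakly sequentially continuous, and $\|Ax-Ay\|\le L(\|x-y\|^\nu+\|x-y\|)$ for some $L$.
- **(C2)** $T:E\to E$ is quasi-Bregman nonexpansive and demiclosed.
- **(C3)** $C$ is closed and convex, and $\Gamma\ne\emptyset$.
- **(C4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\mu_n=o(\alpha_n)$, and $0<\inf\delta_n\le\sup\delta_n<1$.

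The inequality in (C1) holds for all $\nu$-Hölder operators, and for $\nu=1$ it is Lipschitz continuity. Demiclosedness is also used in the proof in [1].

> **Algorithm 2.** Fix $t_0>0$ and put $t_j=2^{-j}t_0$. Run Algorithm 1, taking for $\lambda_n$ the first $t_j$ that passes the following test at $y=y_n$:
> $$\big(2t_j\|Ay-Aw(y,t_j)\|\big)^q\le\kappa_p^{q-1}\,\Delta(w(y,t_j),y). \tag{7}$$

Test (7) is a $q$-th power version of the test of Dang and Lan [5]. The next two lemmas follow standard arguments; compare [1,3,9].

**Lemma 3.** *Assume (C1). If $y_n\rightharpoonup x$ and $r(y_n,\lambda_n')\to0$ for a bounded positive sequence $\lambda'_n$, then $x\in VI(C,A)$.*

**Proof.** Put $u_n=w(y_n,\lambda_n')$. By (4), $u_n-y_n\to0$, so $x\in C$. For $z\in C$, the projection inequality gives $\langle Ay_n,z-u_n\rangle\ge-r(y_n,\lambda_n')\|z-u_n\|$. Hence $\liminf\langle Au_n,z-u_n\rangle\ge0$.

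If $Ax=0$, we are done. Otherwise choose $h$ with $\langle Ax,h\rangle>0$. For each $\varepsilon>0$ we eventually have $\langle Au_n,z+\varepsilon h-u_n\rangle\ge0$, and so $\langle A(z+\varepsilon h),z+\varepsilon h-u_n\rangle\ge0$. Letting $n\to\infty$ and $\varepsilon\to0$ gives $\langle Az,z-x\rangle\ge0$ for all $z\in C$. Now replace $z$ by $x+s(z-x)$, divide by $s$, and let $s\downarrow0$. ∎

**Lemma 4.** *Under Assumption 1, write $Jy_n=(1-\alpha_n)Jx_n+\alpha_nf_n$, so that $f_n\to0$. There is $c>0$ such that, for all step sizes and all $z\in\Gamma$,*

$$\Delta(z,y_n)\le(1-\alpha_n)\Delta(z,x_n)+\alpha_n\min\{V(z,f_n),\langle f_n-Jz,y_n-z\rangle\}, \tag{8}$$

$$\Delta(z,v_n)\le\Delta(z,y_n)-\Delta(w_n,y_n)-\Delta(v_n,w_n)+\lambda_n\langle Ay_n-Aw_n,v_n-w_n\rangle, \tag{9}$$

$$\Delta(z,x_{n+1})\le\Delta(z,v_n)-c\|v_n-Tv_n\|^p. \tag{10}$$

**Proof.** We drop the index $n$. The first bound in (8) is convexity of $V(z,\cdot)$. The second follows from the gradient inequality between $Jy$ and $(1-\alpha)Jx+\alpha Jz$.

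Since $z\in C\subset Q_n$ and $\langle Aw,z-w\rangle\le0$, the projection inequality and (3) give
$$\Delta(z,v)\le\Delta(z,y)-\Delta(v,y)+\lambda\langle Aw,w-v\rangle.$$
Expanding $\Delta(v,y)$ at $w$ by (3) and using $v\in Q_n$ yields (9).

By (3) again,
$$\Delta(z,x_{n+1})=(1-\delta)\big[\Delta(z,v)-\Delta(x_{n+1},v)\big]+\delta\big[\Delta(z,Tv)-\Delta(x_{n+1},Tv)\big].$$
Together with (C2) and (4), this gives (10). ∎

The following lemma is the key to the endpoint. If the Bregman distance along a projected path is of order $t^2$, then the first inequality in (4) cannot be of the right order at every scale.

**Lemma 5.** *Let $y,w_j\in E$ and $g\in E^*$. Suppose that $\Delta(w_j,y)\le Kt_j^2$ and*

$$\langle t_jg+Jw_j-Jy,\,w_i-w_j\rangle\ge0\qquad\text{for all } i,j\ge0. \tag{11}$$

*Then $\liminf_j\|w_j-y\|^p/t_j^2=0$.*

**Proof.** Put
$$d_j=w_j-y,\quad \xi_j=d_j/t_j,\quad G_j=(Jw_j-Jy)/t_j,\quad m_j=-\langle g,\xi_j\rangle .$$
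By (4), $\|d_j\|\lesssim t_j^{2/p}$. So in (11) we may replace $w_i$ by any point of the segment $[y,w_i]$.

Using the point $y$ gives $m_j\ge0$. By (11) and (3), $t_{j+1}\langle g,w_{j+1}-w_j\rangle\le\Delta(w_j,y)$. Dividing by $t_{j+1}$ and summing gives $m_j\le4K$. For $i<j$, the point $y+t_j\xi_i$ gives

$$\langle G_j,\xi_j\rangle\le m_j-m_i+\langle G_j,\xi_i\rangle. \tag{12}$$

Let $h=|y|^{(p-2)/2}$ and $S_j=\{|d_j|>t_j^{1/p}|y|\}$. By (5), $h\xi_j$ is bounded in $L_2$. Also $\|y1_{S_j}\|\lesssim t_j^{1/p}\to0$, so (6) gives $\|G_j1_{S_j}\|\to0$. Outside $S_j$ we have $G_j=(p-1+o(1))h^2\xi_j$, uniformly.

Pass to a subsequence along which $m_j$ converges and $h\xi_j1_{S_j^c}\rightharpoonup f$ in $L_2$. Multiplication by $h$ maps $L_2$ boundedly into $L_q$, so $G_j\rightharpoonup(p-1)hf$. The function $f$ vanishes where $y$ does, and $\int_{S_j}|y|^p\to0$. Hence $\|f1_{S_j}\|_2\to0$ by absolute continuity, and therefore $\int fh\xi_i\to\|f\|_2^2$. Letting first $j$ and then $i$ tend to infinity in (12), we obtain
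$$\limsup\langle G_j,\xi_j\rangle\le(p-1)\|f\|_2^2 .$$

Weak lower semicontinuity gives $\liminf\int_{S_j^c}G_j\xi_j\ge(p-1)\|f\|_2^2$. Consequently
$$t_j^{-2}\int_{S_j}|d_j|^p\lesssim\int_{S_j}G_j\xi_j\to0 .$$
Finally, $t_j^{-2}\int_{S_j^c}|d_j|^p\le t_j^{(p-2)/p}\|h\xi_j\|_2^2\to0$. ∎

**Lemma 6.** *Assume (C1) with $\nu\ge p/2-1$. For all $R,\varepsilon>0$ there is $k$ such that, if $\|y\|\le R$ and $t_0,\dots,t_k$ all fail (7), then $r(y,t_j)\le\varepsilon$ for some $j\le k$. Moreover, the search in Algorithm 2 always terminates.*

**Proof.** For $\|y\|\le R$, the points $w_j=w(y,t_j)$ lie in a fixed bounded set. Put $\Delta_j=\Delta(w_j,y)$. Failure of (7) gives

$$0<\Delta_j\lesssim t_j^q\|w_j-y\|^{\nu q}\lesssim t_j^q\Delta_j^{\nu/(p-1)}. \tag{13}$$

With (6), this yields $t_j^2r(y,t_j)^2\lesssim\Delta_j\lesssim t_j^{p/(p-1-\nu)}$. If $\nu>p/2-1$, the last exponent exceeds $2$, and the first claim follows.

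Let $\nu=p/2-1$, and suppose the claim is false for some $R,\varepsilon$. For every $k$ there is then $y^k$ in the ball for which all $t_j$, $j\le k$, fail (7) and have residual above $\varepsilon$. For these indices $\Delta_j\asymp t_j^2$, and the first estimate in (13) gives
$$\|w(y^k,t_j)-y^k\|^p\gtrsim t_j^{(p-2)/\nu}=t_j^2 .$$
The constants do not depend on $j$ or $k$.

In an ultrapower along a free ultrafilter, put $y=(y^k)_k$, $g=(Ay^k)_k$ and $w_j=(w(y^k,t_j))_k$. The projection inequalities give (11), and both estimates now hold for all $j$. This contradicts Lemma 5, which applies by Lemma 2.

If every $t_j$ failed at some $y$, the first claim and Lemma 3 would give $y\in VI(C,A)$. But then $w(y,t_0)=y$, and $t_0$ passes. ∎

**Theorem 1.** *Let Assumption 1 hold with $\nu\ge p/2-1$. Then Algorithm 2 converges strongly to the element of $\Gamma$ of least norm.*

**Proof.** We have
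$$VI(C,A)=\bigcap_{u\in C}\{z\in C:\langle Au,u-z\rangle\ge0\},\qquad F(T)=\bigcap_{x\in E}\{z:\Delta(z,Tx)\le\Delta(z,x)\}.$$
So $\Gamma$ is closed and convex. Its element $z$ of least norm satisfies $\langle Jz,x-z\rangle\ge0$ for $x\in\Gamma$.

For $s,t\ge0$ we have $st\le\kappa_pt^p+\kappa_p^{1-q}s^q$. Apply this with $s=2\lambda_n\|Ay_n-Aw_n\|$ and $t=\|v_n-w_n\|$. Then (7) and (9) give

$$\Delta(z,v_n)\le\Delta(z,y_n)-\tfrac12\big(\Delta(w_n,y_n)+\Delta(v_n,w_n)\big). \tag{14}$$

Let $s_n=\Delta(z,x_n)$ and $b_n=\langle f_n-Jz,y_n-z\rangle$. By (8), (10) and (14), all iterates are bounded and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$.

Consider a subsequence with $\liminf(s_{n_k+1}-s_{n_k})\ge0$. The same inequalities show that $y_n-w_n$, $w_n-v_n$ and $v_n-Tv_n$ tend to $0$ along it. Let $y_n\rightharpoonup x$ along a further subsequence. Then $x\in F(T)$.

After one more extraction, either $\inf\lambda_n>0$ or $\lambda_n\to0$. In the first case $r(y_n,\lambda_n)\to0$. In the second, Lemma 6 provides trial steps $\lambda_n'$ with $r(y_n,\lambda_n')\to0$. In both cases Lemma 3 gives $x\in\Gamma$. Thus $\limsup b_{n_k}\le0$, and Lemma 1 and (4) finish the proof. ∎

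Below this exponent, no step sizes can take the place of (7).

**Theorem 2.** *Let $E$ be infinite-dimensional, $\nu\in(0,1]$, $\nu<p/2-1$, $a\in(0,1)$ and $B>0$. There is a problem satisfying (C1)–(C3), with $C=E$ and $\Gamma=\{x^*\}$, and a closed half-space not containing $x^*$, with the following property. Every run of Algorithm 1 from $x_0=x_1=0$ with*
$$\lambda_n>0,\qquad a\le\delta_n\le1,\qquad 0\le\alpha_n\le1-a,\qquad \mu_n\le B\alpha_n$$
*has all its iterates $x_n$ in that half-space.*

*The operator $A$ is monotone, has finite-dimensional range, and is affine if $\nu=1$. If only runs with $\theta_n\equiv0$ are considered, $T$ can be taken continuous.*

The proof is Example 1 in Section 4. We next turn to the original rule.

**Theorem 3.** *Consider Algorithm 1 with rule (2), any $\lambda_1>0$, and parameters satisfying (C4).*

*(a) If (C1)–(C3) hold with $\nu>p-2$, then $(x_n)$ is bounded and has a weak cluster point in $VI(C,A)$.*

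*(b) If $0<\nu\le\min\{1,p-2\}$, this fails for a problem satisfying (C1)–(C3) in the plane $\ell_p^2$, with $C=E$, $T=I$, $\theta_n\equiv0$ and $A$ the gradient of a convex function.*

**Proof.** (a) If $\lambda_{n+1}\ge\lambda_n/q$, then (2), (4) and (9) give (14) with $1-\mu/\kappa_p$ in place of $\frac12$. Along the remaining indices, $\lambda_n$ decays geometrically. At those indices, Young's inequality bounds the sum of the last three terms of (9) by $O(\lambda_n^{p/(p-1-\nu)}+\lambda_n^{p/(p-2)})$, which is summable. So (8)–(10) show that the iterates are bounded.

If $\inf\lambda_n>0$, the proof of Theorem 1 applies from some index on, without Lemma 6. Otherwise $\lambda_n\to0$, and $\lambda_{n+1}<\lambda_n$ infinitely often. At these indices, (2) and $s^p+t^p\ge s^{p-1}t$ give $\lambda_n\gtrsim\|y_n-w_n\|^{p-1-\nu}$. Hence
$$r(y_n,\lambda_n)\lesssim\lambda_n^{1/(p-1-\nu)-1}\to0$$
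along them. Since $x_n-y_n\to0$, Lemma 3 applies.

(b) See Example 2. ∎

**Corollary 1.** *Let $E$ be an infinite-dimensional $L_p$ space, $p>2$, and fix parameters satisfying (C4). Step sizes making Algorithm 1 converge to a point of $\Gamma$ exist for all starting points and all Lipschitz problems satisfying (C1)–(C3) if and only if $p\le4$.*

**Remark 1.**

(a) In its range, Theorem 1 gives the conclusion of [1, Theorem 1] for nonconstant operators. Unlike [4–6], it uses no quadratic lower bound for the distance.

(b) The closest negative result we know is that of Gorbunov et al. [10]. For each pair of constant steps, they give a negatively comonotone Lipschitz operator on which the Euclidean extragradient method fails. In Theorem 2 the operator is monotone and the problem is fixed before the steps are chosen. It therefore covers every line search and every adaptive rule.

(c) Theorem 2 concerns Algorithm 1 and uses the mapping $T$. It makes no claim for $T=I$, or for methods that project onto a separating hyperplane, such as [11].

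## 4. Examples

### Example 1 (proof of Theorem 2)

The mapping $T$ will fix a segment that has the solution at one end. Any step that advances along this segment must also create a much larger Bregman distance across it. The mapping $T$ then spends that distance to undo the advance.

**Step 1. The problem.** Put $\vartheta=\nu(q-1)$ and $m_0=1/(1-\vartheta)$. The hypothesis $\nu<p/2-1$ says that $qm_0<2$. Since $m_0-1=\vartheta m_0$ and $m_0-1-\vartheta=\vartheta^2m_0$, we can fix $m>m_0$ with

$$qm<2,\qquad \vartheta m<m-1<\vartheta qm,\qquad 0<m-1-\vartheta<\vartheta^2qm. \tag{15}$$

Then $\eta=\frac{m-1}{m\nu}-(q-1)$ is positive.

First let $E$ be the $\ell_p$-sum $\mathbb R\oplus\mathbb R\oplus\ell_p(\mathbb Z)$, with points $x=(t,\zeta,u)$. Define $b,g,c\in\ell_q(\mathbb Z)$ by $b_0=g_0=0$, $c_0=1$ and
$$b_{\pm k}=2^{-k},\qquad g_{\pm k}=\pm b_k^{1-1/m},\qquad c_{\pm k}=\pm b_k^{\eta}\qquad(k\ge1).$$
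Let $\bar u=J^{-1}b$. By symmetry, $\langle g,\bar u\rangle=\langle c,\bar u\rangle=0$. With $\chi(s)=[s]^\nu+s$ and a large constant $M$, put
$$Ax=\big(-\langle g,u\rangle,\ \ M\chi(\zeta),\ \ (t-1)g+M\chi(\langle c,u\rangle)\,c\big).$$
This is a skew affine operator plus the gradient of a convex function. It depends on four linear functionals and satisfies (C1).

Next put
$$N(x)=|\zeta|^p/q+\Delta(\bar u,u),\qquad h(x)=\min\{N(x),N(x)^{1/q}\}.$$
Let $\pi$ be the nearest point map of $\mathbb R$ onto $[-1,1]$, and define $T$ by
$$JTx=\big(\pi([t]^{p-1})-h(x)/8,\ \ \pm(N(x)/2)^{1/q},\ \ b\big).$$
The sign is $+$ if $\zeta\ge0$ and $-$ otherwise.

Since $N(Tx)\le N(x)/2$, we have $F(T)=\{(t,0,\bar u):|t|\le1\}$. For such a fixed point, applying $\pi$ does not increase the first-coordinate part of the Bregman distance. The shift by $h/8$ increases it by at most $h/4+(h/8)^q\le N/2$. Thus $T$ is quasi-Bregman nonexpansive.

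The mapping $T$ sends bounded sets to relatively compact sets. So $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ force $x_n\to x$. Continuity of $N$ and of the first component of $T$ then gives $N(x)=0$ and $|t|\le1$. This proves (C2).

On $F(T)$ we have $Ax=(0,0,(t-1)g)$, so $\Gamma=\{(1,0,\bar u)\}$.

**Step 2. Estimates.** Every point generated by the algorithm has the form
$$Jx=(\tau,\ \sigma,\ \rho b+\beta g+\gamma c).$$
We regard $\tau,\sigma,\rho,\beta,\gamma$ as functions of $x$. In this example, implied constants depend only on $p,\nu,m,a$. Constants $C_M$ may also depend on $M$. Define
$$\omega(s)=|s|^\vartheta+|s|^{q-1},\qquad \ell(s)=\min\{|s|^m,|s|\},\qquad \varphi(s)=\begin{cases}|s|^{m-1},&|s|\le1,\\|s|^{q-1},&|s|\ge1.\end{cases}$$
Each increases with $|s|$ and is subadditive up to a constant. Also $\varphi\le\omega\circ\ell$ by (15).

**Lemma 7.** *Let $Ju=\rho b+\beta g+\gamma c$ with $0\le\rho\le1$. Then*

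$$\ell(\beta)+|\gamma|\lesssim\Delta(\bar u,u)^{1/q}. \tag{16}$$

*If moreover $\rho\ge a^2/2$, then for $\lambda>0$ and $0<\varepsilon\le1$,*

$$|\chi(\langle c,u\rangle)|\lesssim\omega(\ell(\beta)+|\gamma|),\qquad \varphi(\beta)\lesssim|\chi(\langle c,u\rangle)|+\omega(\gamma), \tag{17}$$

$$|\langle g,u\rangle|\lesssim\varphi(\beta)+\omega(\gamma),\qquad \lambda|\langle g,u\rangle|\lesssim\varepsilon(\ell(\beta)+|\gamma|)^q+\varepsilon^{-1}\ell(\lambda)^q. \tag{18}$$

**Proof.** Let $\Phi_k(s)=s^2(b_k+|s|)^{q-2}$ and $\Phi(\xi)=\sum_{k\ge1}\Phi_k(\xi_k)$. Then $\Phi_k(s)\le|s|^q$, the quotient $\Phi_k(s)/|s|$ increases with $|s|$, and $\Phi_k(Ks)\le K^2\Phi_k(s)$ for $K\ge1$. In particular, $\Phi$ is subadditive up to a constant.

We first show that $\Phi(\beta g)\asymp\ell(\beta)^q$. For $|\beta|\ge1$, the first term gives the lower bound and $g\in\ell_q$ gives the upper bound. For $0<|\beta|\le1$, put $z_k=|\beta|2^{k/m}$. Then
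$$\Phi_k(\beta g_k)=|\beta|^{qm}z_k^{2-qm}(1+z_k)^{q-2}.$$
The $z_k$ form a geometric progression and $q<qm<2$, which gives the upper bound. Some $z_{k_*}$ lies in $[1,2]$, which gives the lower bound.

Put $\xi=\beta g+\gamma c$, so that $\Phi(\xi)\lesssim(\ell(\beta)+|\gamma|)^q$. We have $u_k-u_{-k}=\psi_k(\xi_k)$, where
$$\psi_k(s)=[\rho b_k+s]^{q-1}-[\rho b_k-s]^{q-1}=(q-1)\int_{-s}^s|\rho b_k+x|^{q-2}\,dx .$$
The functions $\psi_k$ are odd, increasing and uniformly $(q-1)$-Hölder. They satisfy $|\psi_k(s)|\gtrsim\Phi_k(s)/|s|$, and the reverse estimate holds when $\rho\ge a^2/2$.

Coordinate $0$ contributes $|\gamma|^q/q$ to $\Delta(\bar u,u)$. The joint contribution of the coordinates $\pm k$, as a function of $\xi_k$, is nonnegative at $0$ and has derivative $\psi_k$. Hence $\Delta(\bar u,u)\gtrsim|\gamma|^q+\Phi(\xi)\gtrsim\Phi(\beta g)$, which proves (16).

Next, $\langle c,u\rangle=[\gamma]^{q-1}+\sum_{k\ge1} c_k\psi_k(\xi_k)$, and $|\psi_k|^p\lesssim\Phi_k$. Hölder's inequality gives the first part of (17).

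Up to $O(|\gamma|^{q-1})$, the number $\langle c,u\rangle$ equals $\sum_{k\ge1} c_k\psi_k(\beta g_k)$, whose terms have one sign. If $0<|\beta|\le1$, the term $k_*$ has size $\asymp b_{k_*}^{\eta+q-1}\asymp|\beta|^{(m-1)/\nu}$. If $|\beta|\ge1$, the first term has size $\asymp|\beta|^{q-1}$. This proves the second part of (17).

Similarly, $\langle g,u\rangle=\sum_{k\ge1} g_k\psi_k(\xi_k)$ is $O(\Phi(\beta g)/|\beta|+|\gamma|^{q-1})$, where the quotient is read as $0$ if $\beta=0$. This gives the first part of (18). For the second, sum the inequality
$$\lambda g_k\,\Phi_k(\xi_k)/|\xi_k|\le\varepsilon\Phi_k(\xi_k)+\varepsilon^{-1}\Phi_k(\lambda g_k),$$
which follows by separating the cases $\lambda g_k\le\varepsilon|\xi_k|$ and $\lambda g_k>\varepsilon|\xi_k|$. ∎

**Step 3. An invariant.** For now assume $\mu_n\le\varepsilon_0\alpha_n$. We will choose $M$ large first, and then $\varepsilon_0$ small. Write $N_n=N(v_n)$, $h_n=h(v_n)$ and $\varepsilon_1=a/16$. We claim that for every $n\ge1$,

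$$0\le\rho(v_n)\le1,\qquad \tau(v_n)\le\tfrac12+\varepsilon_1h_n. \tag{19}$$

By (16) and the definition of $T$, statement (19) implies that at $x_{n+1}$,

$$a\le\rho\le1,\qquad \ell(\beta)+|\gamma|\lesssim|\sigma|\asymp N_n^{1/q},\qquad \tau\le\tfrac12-\varepsilon_1h_n. \tag{20}$$

Here the sign in $T$ ensures that $|\sigma(x_{n+1})|=(1-\delta_n)|\sigma(v_n)|+\delta_n(N_n/2)^{1/q}$.

For $n=1$ we have $y_1=0$, $Jw_1=(0,0,\lambda_1g)$ and $\rho(v_1)=0$. Thus $\tau(v_1)\asymp\lambda_1^q$, $|\gamma(v_1)|\gtrsim M\lambda_1^q$ and $N_1\ge\|\bar u\|^p/p$. It follows that $h_1\asymp N_1^{1/q}\gtrsim M\tau(v_1)$, so (19) holds for large $M$.

Now let $n\ge2$ and assume (19) at $n-1$. We drop the index $n$ from $y,w,v,\lambda,\alpha$. The inertial term changes each of the five coordinates by $O(\mu_n)$. So for small $\varepsilon_0$, (20) gives $\rho(v)=\rho(w)=\rho(y)\in[a^2/2,1]$ and

$$\tau(y)\le\tfrac12-\tfrac\alpha4-a\varepsilon_1h_{n-1}. \tag{21}$$

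It remains to bound the advance $G=\tau(v)-\tau(y)=\lambda\langle g,u(w)\rangle$.

**Step 4. The distance created by a step.** Put
$$\Lambda=M\lambda,\quad S=(N_{n-1}+N_n)^{1/q},\quad D=|\sigma(y)|+\mu_n,\quad H(s)=\Lambda\,\omega(s+\Lambda\omega(s)).$$
The function $H$ is increasing and concave on $[0,\infty)$ with $H(0)=0$, so it is subadditive. By (20),
$$\ell(\beta(y))+|\gamma(y)|\lesssim D\lesssim S+\mu_n .$$

The second coordinate evolves by
$$\sigma(w)=\sigma(y)-\Lambda\omega(\sigma(y))\operatorname{sgn}\sigma(y),\qquad \sigma(v)=\sigma(y)-\Lambda\omega(\sigma(w))\operatorname{sgn}\sigma(w).$$
Let $s=|\sigma(y)|$. If $\Lambda\omega(s)\le2s$, then $H(s)\le6s$. Otherwise $|\sigma(w)|\ge(s+\Lambda\omega(s))/3$, and so $H(s)\le3|\sigma(v)-\sigma(y)|$. Since $|\sigma(v)|\lesssim S$, in both cases

$$D+H(D)\lesssim S+\mu_n+H(\mu_n). \tag{22}$$

The first part of (17), applied at $y$, gives $|\gamma(w)|\lesssim D+\Lambda\omega(D)$. Hence

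$$|\gamma(w)|+\Lambda\omega(\gamma(w))\lesssim D+H(D). \tag{23}$$

Moreover, $\Lambda|\chi(\langle c,u(w)\rangle)|=|\gamma(v)-\gamma(y)|\lesssim S+D$. The second part of (17) therefore gives $\Lambda\varphi(\beta(w))\lesssim S+D+H(D)$.

We also have $\Lambda\varphi(\beta(y))\lesssim H(D)$. By (21), $\beta(w)-\beta(y)=\lambda(1-t(y))\gtrsim\lambda$, so $\varphi(\lambda)\lesssim\varphi(\beta(w))+\varphi(\beta(y))$. Combining these facts with (22) yields

$$Z:=D+H(D)+\Lambda\varphi(\beta(w))+\Lambda\varphi(\lambda)\lesssim S+\mu_n+H(\mu_n). \tag{24}$$

For small $\varepsilon_0$ we have $\mu_n+H(\mu_n)\le\lambda\varphi(\lambda)+C_M\mu_n^{1/q}$. Indeed, if $\lambda\ge1$, then
$$H(\mu_n)\le M\lambda^q\omega(\mu_n+M\omega(\mu_n))\le\lambda^q.$$
If $\lambda\le1$, then Young's inequality and (15) give
$$H(\mu_n)\le C_M(\lambda\mu_n^\vartheta+\lambda^{1+\vartheta}\mu_n^{\vartheta^2})\le\lambda^m+C_M\mu_n^{1/q}.$$
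Since $\lambda\varphi(\lambda)\le Z/M$, this term is absorbed into the left side of (24) for large $M$. We conclude that

$$Z\lesssim S':=S+C_M\mu_n^{1/q}, \tag{25}$$

and we may assume $S'\le S+1$.

**Step 5. The advance is undone.** By (18), (23) and (25), we always have $G\lesssim S'/M$. There are three cases.

- If $S<1$ and $\tau(y)<-1$, then $\tau(v)\le-1+O(1/M)\le\frac12$, which gives (19).
- If $S\ge1$, then $G\lesssim S/M\lesssim(h_{n-1}+h_n)/M$.
- If $S<1$ and $\tau(y)\ge-1$, then (25) forces $\lambda\le1$ for large $M$, and $\ell(\lambda)=\lambda\varphi(\lambda)\lesssim S'/M$. Also $|\beta(w)|\le|\beta(y)|+2\lambda$, so $\ell(\beta(w))+|\gamma(w)|\lesssim S'$. The second part of (18), with $\varepsilon=M^{-q/2}$, gives
$$G\lesssim M^{-q/2}(S')^q\lesssim M^{-q/2}(h_{n-1}+h_n)+C_M\mu_n.$$

Choose $M$ and then $\varepsilon_0$ so that $G\le a\varepsilon_1(h_{n-1}+h_n)+\alpha/4$ in the last two cases. Adding (21) proves (19).

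By (20), every $x_n$ lies in the half-space $\{t\le2^{1-q}\}$. The solution has $t=1$.

**Step 6. The remaining assertions.** For general $B$, use $x\mapsto A(x/R)$ and $x\mapsto RT(x/R)$, where $R^{1-p}B\le\varepsilon_0$. Dividing a run by $R$ gives a run of the kind just treated.

If $\theta_n\equiv0$, the sign of $\sigma$ is preserved. Indeed, let $\sigma(y)\ge0$. Then either $\sigma(w)\le0$ and $\sigma(v)\ge\sigma(y)$, or $\sigma(v)\ge\sigma(w)>0$. So we may always take the sign $+$ in $T$, which makes $T$ continuous.

Finally, any infinite-dimensional $L_p$ space contains disjointly supported unit vectors $e_1,e_2,\dots$. Their closed span $Y$ is isometric to $\ell_p$, and $Px=\sum\langle Je_i,x\rangle e_i$ is a projection onto $Y$ with $J\Pi_Y=P^*J$. The pair $P^*AP$, $T\Pi_Y$ satisfies (C1)–(C3) by the arguments of Step 1. It has the same solution and the same runs from $0$. ∎

### Example 2 (proof of Theorem 3(b))

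In $\ell_p^2$, let
$$A(x^1,x^2)=(\varepsilon(x^1-2),\,[x^2]^\nu),\qquad x_0=x_1=(0,1).$$
The only solution is $(2,0)$. For $\nu=1$, the operator is the gradient of a strongly convex diagonal quadratic. All constants below are independent of the small number $\varepsilon>0$.

Write $Jy_n=(X_n,s_n)$, $\vartheta=\nu(q-1)$, $l_n=s_n^{1-\vartheta}$ and $R_n=\lambda_n/l_n$. The second coordinates of $Jw_n$ and $Jv_n$ are $s_n(1-R_n)$ and $s_nf(R_n)$, where
$$f(R)=1-R[1-R]^\vartheta .$$
This function is continuous and positive on $[0,\infty)$, and it tends to infinity. Since
$$R_{n+1}\le R_n\big((1-\sup_k\alpha_k)f(R_n)\big)^{\vartheta-1},$$
we have $R_n\le\bar R$ for a constant $\bar R\ge1$.

The second coordinate contributes $s_n^qU(R_n)$ to $\|y_n-w_n\|^p+\|v_n-w_n\|^p$, and it contributes $s_n^qW(R_n)$ to
$$\lambda_n\langle Ay_n-Aw_n,v_n-w_n\rangle=\langle Jv_n-Jw_n,v_n-w_n\rangle .$$
Here $U$ and $W$ are continuous functions. The first coordinate contributes a nonnegative amount to this pairing.

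For $R\ge1$, the second coordinates are ordered as $w\le0<y\le v$. So (4) gives $W(R)\ge\kappa_pU(R)>\mu U(R)$. Choose $R_*\in(0,1)$ such that $W>\mu U$ on $[R_*,\bar R]$. From the formula for $f$, there are $c,c'>0$ with
$$l_{n+1}\le l_n-c\lambda_n\ \text{ if } R_n\le R_*,\qquad l_{n+1}\le c'\lambda_n\ \text{ if } R_n>R_* .$$
In particular, $s_n$ is bounded.

Suppose $X_n\in[\frac12,1]$. The first coordinate then contributes $O(\varepsilon^p\lambda_n^p)$ to the sum of $p$-th powers. This is $O(\varepsilon^ps_n^q)$, because $p(1-\vartheta)=q(p-1-\nu)\ge q$. For small $\varepsilon$, rule (2) therefore gives $\lambda_{n+1}\le\lambda_n/q$ whenever $R_n>R_*$.

Consequently the bounded positive quantity $l_n+p(c+c')\lambda_n$ decreases by at least $c\lambda_n$ at each step with $X_n\in[\frac12,1]$. So $\sum\lambda_n=O(1)$ over any block of consecutive such steps.

We have $X_1=0$, and $0\le X_{n+1}\le X_n+2\varepsilon\lambda_n$ as long as $0\le X_n\le1$. By induction, $X_n\le\frac12+O(\varepsilon)$ for all $n$. For small $\varepsilon$, the first coordinate of $x_n$ thus never exceeds $1$, whereas that of the solution is $2$. ∎

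## 5. Conclusions

In infinite-dimensional $L_p$ with $p>2$, and under Assumption 1, the method of [1] can be made to converge on all problems with exponent $\nu\in(0,1]$ exactly when $\nu\ge p/2-1$. Backtracking achieves this whole range, and outside it one problem defeats all step sizes at once. The original rule guarantees a weak cluster point in $VI(C,A)$ only for $\nu>p-2$, and we do not claim convergence of the whole sequence there. The corresponding thresholds in other $p$-uniformly convex spaces are not determined here.
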